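# What Adequacy Determines About a Binding Signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation of syntax with binders is called adequate if it is related to the intended terms by a bijection that commutes with substitution. We ask how much such a bijection says about the signature, and classify unsorted binding signatures up to adequate translation. All countable signatures that have an operator with the arity of $\lambda$ and an operator with at least two arguments turn out to be equivalent. The translations also commute with the scope weakening, opening and closing operations on well-scoped locally nameless terms. Between finite signatures of this kind they can be computed in polynomial time in both directions, and need change size only by a constant factor.

In contrast, a finite signature having an operator with at least two arguments is determined up to isomorphism by the number of terms of each size over each finite set of names. This holds whether size means height or number of operators. Moreover, every bijective macro translation out of such a signature is a relabelling.

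**Keywords:** binding, adequacy, locally nameless, enumeration of terms

## 1 Introduction

The results below are for anyone who has proved a representation of syntax adequate and wonders what that establishes. Since Harper et al. (1993), the usual criterion has been a *compositional bijection*: representations correspond one-to-one to $\alpha$-equivalence classes of terms, and the correspondence respects substitution. Pitts (2026, Theorems 5.5 and 5.7) proves that the well-scoped locally nameless representation meets this criterion for every binding signature.

Having the theorem for all signatures at once suggests a question that does not arise for a single language. *Could the terms over one signature be an adequate representation of the terms over another? If so, what more is needed to tell the two apart?*

They can, and usually are. Call an operator *binding* if it binds at least one name, and *branching* if it has at least two arguments. Apply the same words to a signature that contains such an operator. We show that a countable, binding, branching signature is classified up to adequate translation by a finite list of numbers, which count only non-binding operators. The list is empty if some operator has the arity of $\lambda$. For instance, the terms over Pitts's signature for the $\pi$-calculus are an adequate representation of the $\lambda$-terms. So are the terms over a certain infinite signature with no binders at all.

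Pitts's library provides six operations on terms: scope weakening, freshness, substitution, concretion, abstraction and size. Every adequate translation respects the first five. Between finite, binding, branching signatures, if there is an adequate translation then there is an efficiently computable one that also respects size up to a constant factor.

Exact size behaves quite differently. Our main theorem says that a finite branching signature can be recovered just by *counting* its terms, according to their size and the number of free names available. This is true for the size used in the library, which is height, and also for the number of operators. No fixed range of sizes is enough for all signatures, so the proofs have to use large terms. The proof for height is analytic, and the proof for the number of operators is algebraic.

None of this casts doubt on Pitts's theorems, whose translation is given explicitly, operator by operator. It shows that such a definition carries information that the two adequacy properties do not. Indeed, we prove that a bijective translation out of a finite branching signature, given by one macro for each operator, can only rename operators and reorder their arguments and bound names.

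Section 2 fixes notation, and section 3 decomposes terms into skeletons. Section 4 describes all adequate translations and constructs efficient ones (Theorems 4.1 and 4.3). Section 5 recovers the signature from the counts (Theorem 5.4), and section 6 treats macros (Theorem 6.2). Section 7 gives examples, some of which show that finiteness is needed. We work in ordinary classical mathematics; the proofs have not been mechanized.

### Related work

Substitution-preserving bijections are a standard way to justify a representation; see Crole (2011) and Sato et al. (2013), for example. Terms and substitution form a monad (Altenkirch and Reus 1999), and an adequate translation amounts to an isomorphism of such monads. Initial algebra semantics (Fiore et al. 1999; Hirschowitz and Maggesi 2010) characterizes this monad *together with* the action of the operators. Our question is what remains when that action is forgotten.

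Splitting a $\lambda$-abstraction into a skeleton and its maximal free subterms is an idea from fully lazy evaluation (Wadsworth 1971; Hughes 1983; Kesner et al. 2021; Accattoli et al. 2025). The closest work is that of Balabonski (2012), who uses it to relate weak $\lambda$-calculi to first-order rewriting. Lemma 3.2 is this decomposition for an arbitrary signature, and we claim no novelty for the idea. Theorem 4.3 uses the polynomial-time Schröder–Bernstein argument of Berman and Hartmanis (1977).

The enumeration of terms has been studied for particular calculi (Bodini et al. 2013; Grygiel and Lescanne 2013). For the $\lambda$-calculus, the latter paper contains equation (3) below and the divergence of its solution. We know of no earlier work on the inverse problem of recovering the signature, nor of a classification of binding signatures up to adequate translation.

## 2 Terms

A *binding signature* $\Sigma$ is a set of operators, each with a list $[m_1,\dots,m_k]$ of natural numbers that we call its *arity*. The operator takes $k$ arguments and binds $m_i$ names in the $i$th. Thus $\lambda$ has arity $[1]$ and application has arity $[0,0]$. Two signatures are *isomorphic* if some bijection between their operators preserves arities up to reordering.

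**Definition 2.1.** A *term over a set* $X$ is a finite ordered tree with three kinds of node.

- An *operator node* of arity $[m_1,\dots,m_k]$ has $k$ children, and the edge to the $i$th child binds $m_i$ names.
- A *free leaf* is labelled by an element of $X$.
- A *bound leaf* is labelled by a de Bruijn index pointing to one of the names bound on the path above it.

These terms form a set $T_\Sigma(X)$. A term is *compound* if its root is an operator node. For $\sigma:X\to T_\Sigma(Y)$, the term $\sigma*t$ is obtained by replacing each free leaf $x$ of $t$ by $\sigma x$. The *size* of a term is the greatest number of operator nodes on a path from the root. Its *length* is the total number of operator nodes.

Let $\mathbb A$ be a countably infinite set of atoms. Then $T_\Sigma(\mathbb A)$ is the set $\mathrm{Trm}_\Sigma$ of $0$-terms of Pitts (2026), with the same substitution and size. The *support* of such a term is the set of atoms in it. By the two theorems cited in the Introduction, we may identify $0$-terms with $\alpha$-equivalence classes of nameful terms, and $*$ with capture-avoiding substitution. We use nameful notation when convenient.

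An $n$-term may also have dangling indices from $\mathrm{Fin}\,n=\{0,\dots,n-1\}$. Reading an index $b+j$ below $b$ bound names as the free leaf $j$ gives
$$\mathrm{Trm}_\Sigma[n]=T_\Sigma(\mathbb A+\mathrm{Fin}\,n).$$
Under this identification, the operations in Definitions 4.5, 4.6, 4.8 and 4.9 of that paper are all instances of $*$:

- scope weakening fixes atoms and includes $\mathrm{Fin}\,m$ in $\mathrm{Fin}\,n$;
- substitution sends atoms to $0$-terms and fixes dangling indices;
- opening sends one dangling index to a $0$-term and renumbers the others;
- closing sends one atom to a dangling index and renumbers the existing ones.

Concretion and abstraction are special cases of opening and closing.

**Definition 2.2.** An *adequate translation* from $\Sigma$ to $\Sigma'$ is a bijection $\varphi:\mathrm{Trm}_\Sigma\to\mathrm{Trm}_{\Sigma'}$ such that
$$\varphi(\sigma*t)=(\varphi\circ\sigma)*\varphi(t)$$
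for all $t$ and all $\sigma:\mathbb A\to\mathrm{Trm}_\Sigma$.

Inverses and composites of adequate translations are adequate. An isomorphism of signatures gives an adequate translation that preserves size and length.

## 3 Skeletons

**Definition 3.1.** A node of a term is *detached* if every bound leaf in the subtree at that node points to a name bound within that subtree. Thus the root and the free leaves are detached, and bound leaves are not.

A *skeleton of rank* $k$ is a compound term $S$ over $\{1,\dots,k\}$ such that:

- its free leaves, called *holes*, read $1,\dots,k$ from left to right;
- its only detached nodes are the root and the holes.

We write $S\langle t_1,\dots,t_k\rangle$ for the result of substituting $t_i$ for hole $i$. The *spectrum* of $\Sigma$ is the sequence $(s_0,s_1,\dots)$, where $s_k$ is the cardinality of the set of skeletons of rank $k$.

For example, writing $\square$ for a hole, $\lambda x.\lambda y.\,x(y\,\square)$ is a skeleton. The term $\lambda x.\lambda y.\,y\,\square$ is not: it consists of the skeleton $\lambda y.\,y\,\square$ placed inside the skeleton $\lambda x.\,\square$.

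**Lemma 3.2.** *Every compound term over $X$ equals $S\langle t_1,\dots,t_k\rangle$ for a unique skeleton $S$ and unique terms $t_i$ over $X$. Moreover,*
$$\sigma*S\langle t_1,\dots,t_k\rangle=S\langle\sigma*t_1,\dots,\sigma*t_k\rangle.$$

*Proof.* Among the detached nodes other than the root, take the topmost ones. The subtrees at these nodes are terms over $X$, and replacing them by holes gives a term $S$. Exchanging one detached subtree for another does not affect which of the remaining nodes are detached, because no index points out of either subtree. So $S$ is a skeleton.

For the same reason, in any term $S\langle t_1,\dots,t_k\rangle$ the topmost detached nodes below the root are exactly the roots of the $t_i$. This gives uniqueness. The equation is associativity of substitution. ∎

As far as substitution is concerned, terms over $\Sigma$ are therefore first-order terms whose function symbols are skeletons. We next count these symbols.

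**Lemma 3.3.** *Let $\Sigma$ be countable, and let $o_k$ be the number of its non-binding operators with $k$ arguments.*

1. *If $\Sigma$ is not binding, then $s_k=o_k$ for all $k$.*
2. *If $\Sigma$ is binding but not branching, then $s_0=\aleph_0$, $s_1$ is the number of one-argument operators, and $s_k=0$ for $k\ge2$.*
3. *If $\Sigma$ is binding and branching, let $r$ be the least number of zeros in the arity of a binding operator. Then $s_k=o_k$ for $k<r$, and $s_k=\aleph_0$ for $k\ge r$.*

*Proof.* There are only countably many skeletons. An argument of the root in which no name is bound is detached, so in a skeleton it is a hole. Hence a skeleton with a non-binding root is just that operator applied to holes. This proves (1). It also proves the first claim of (3), since a skeleton with a binding root has rank at least $r$.

In (2) every term is a chain. A skeleton ending in a hole has no bound leaf, so it has just one operator. Every chain ending in a name bound by its root is a skeleton of rank $0$, and there are infinitely many of these.

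For the rest of (3), fix a binding operator $B$ with exactly $r$ non-binding arguments, and a branching operator $A$. Given a name $w$, write
$$s\cdot t=A(s,t,w,\dots,w),$$
where any names bound by $A$ are fresh and unused. Put holes in the non-binding arguments of $B$. In one binding argument, with $w$ a name bound there, put
$$w\cdot\square\cdot\ldots\cdot\square\cdot w\cdot\ldots\cdot w,$$
associated to the left, with $k-r$ holes and any number of final copies of $w$. In each other binding argument put a name bound there. Every operator node below the root has $w$ beneath it, so this gives infinitely many skeletons of rank $k$. ∎

## 4 Adequacy

Suppose given a rank-preserving bijection $\beta$ from the skeletons of $\Sigma$ to those of $\Sigma'$, and a permutation $\pi_S$ of the holes of each skeleton $S$ of $\Sigma$. By Lemma 3.2, the clauses
$$\varphi(x)=x,\qquad \varphi(S\langle t_1,\dots,t_k\rangle)=\beta(S)\langle\varphi(t_{\pi_S1}),\dots,\varphi(t_{\pi_Sk})\rangle\tag{1}$$
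define a function $T_\Sigma(X)\to T_{\Sigma'}(X)$ for every set $X$.

**Theorem 4.1.** *The functions (1) are bijections and commute with all substitutions. Conversely, every adequate translation is the case $X=\mathbb A$ of (1), for unique $\beta$ and $(\pi_S)$. In particular, there is an adequate translation between two signatures if and only if they have the same spectrum.*

*Proof.* The inverse of (1) is defined in the same way from $\beta^{-1}$ and the inverse permutations. Commutation with substitution follows from Lemma 3.2 by induction on length.

Now let $\varphi$ be adequate. In Definition 2.2, take $t$ to be an atom $x$ and let $\sigma y=\varphi^{-1}(y)$ for all atoms $y$. This gives $x=\varphi(x)$. So $\varphi$ fixes atoms and restricts to a bijection on compound terms. It also preserves support, because $x$ occurs in $t$ exactly when replacing $x$ by a different atom changes $t$.

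We use the instance preorder on terms, as in Plotkin (1970). Call a compound term $t$ *minimal* if, whenever $t$ is a substitution instance of a compound term $t'$, then $t'$ is also an instance of $t$. By Lemma 3.2, the minimal terms are exactly the terms $S\langle x_1,\dots,x_k\rangle$ with distinct atoms $x_i$.

Since $\varphi$ and $\varphi^{-1}$ preserve instances, $\varphi$ preserves minimality. As it also preserves support, for a fixed choice of distinct atoms we have
$$\varphi(S\langle x_1,\dots,x_k\rangle)=S'\langle x_{\pi1},\dots,x_{\pi k}\rangle$$
for a unique skeleton $S'$ of rank $k$ and a unique permutation $\pi$. Put $\beta(S)=S'$ and $\pi_S=\pi$. Substituting $t_i$ for $x_i$ gives (1). The same construction for $\varphi^{-1}$ yields an inverse to $\beta$, by the uniqueness in Lemma 3.2. ∎

**Corollary 4.2.** *Every adequate translation extends to bijections $\mathrm{Trm}_\Sigma[n]\to\mathrm{Trm}_{\Sigma'}[n]$ that preserve the number of occurrences of each atom and commute with scope weakening, substitution, opening and closing. Such bijections exist between any two countable branching signatures that each have an operator of arity $[1]$.*

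*Proof.* Take $X=\mathbb A+\mathrm{Fin}\,n$ in (1), and use the description of the operations in section 2. For the second statement, both signatures have $r=0$ in Lemma 3.3(3). ∎

An arbitrary bijection between infinite sets of skeletons may be uncomputable, and may turn small terms into huge ones. The next theorem shows that this can be avoided.

**Theorem 4.3.** *Let $\Sigma$ and $\Sigma'$ be finite, binding and branching, with the same spectrum. Then there are an adequate translation $\varphi$ and a constant $C$ such that $\varphi$ and $\varphi^{-1}$ are computable in polynomial time, and each increases size and length by a factor of at most $C$.*

*Proof.* The number $r$ of Lemma 3.3 is the least $k$ for which $s_k$ is infinite, so it is the same for both signatures. There are finitely many skeletons of rank less than $r$, each a single operator applied to holes. Let $\beta$ match them in any rank-preserving way.

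Reorder the arguments of every operator so that the non-binding ones come first. In a skeleton of rank at least $r$, the first $r$ holes are then the first $r$ arguments of the root. We construct a rank-preserving injection $f$ from these skeletons of $\Sigma$ to those of $\Sigma'$.

Choose $A$ and $B$ in $\Sigma'$, and define $s\cdot t$, as in the proof of Lemma 3.3. Let $\Lambda x.s$ be the term with root $B$ that has $s$ in its last argument, with $x$ the first name bound there. Its other bound names are unused and its other arguments are $w$. For a list of names $\bar x$, let $\Lambda\bar x$ be the iterate of $\Lambda$. Give each operator $op$ of $\Sigma$ a different tag $\ulcorner op\urcorner$ of the form $w\cdot(w\cdot(\cdots w))$. For nameful terms over $\Sigma$ that do not bind $w$, define
$$\begin{aligned}
\mathrm{code}(x)&=x,\\
\mathrm{code}(op(\bar x_1.t_1,\dots,\bar x_k.t_k))&=\ulcorner op\urcorner\cdot(e_1\cdot(\cdots(e_k\cdot w))),
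\end{aligned}$$
where $e_i=\Lambda\bar x_i.(w\cdot\mathrm{code}(t_i))$. A term can be read back from its code, up to $\alpha$-equivalence. Also, $w$ occurs free in every compound subterm of a code.

Given a skeleton $S$ of rank at least $r$, let $S^\circ$ be the result of replacing its first $r$ holes by $w$. Define $f(S)$ to have root $B$ and the following arguments:

- holes $1,\dots,r$ in the non-binding arguments;
- $\mathrm{code}(S^\circ)$ in the last argument, with $w$ the first name bound there;
- in each other argument, the first name bound there.

Every operator node below the root has $w$ beneath it, and the holes remain in order. So $f(S)$ is a skeleton of the same rank as $S$. The map $f$ is injective and strictly increases length. In polynomial time one can compute it, test membership of its image, and invert it.

Each operator of $S$ is replaced by a piece of bounded length. So, for some constant $C$, the map $f$ multiplies the length, the size and the depth of each hole by factors between $1$ and $C$. Here the depth of a node is the number of operator nodes above it. Construct an injection $g$ in the other direction in the same way, enlarging $C$ if necessary.

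Given $S$, follow the sequence $S,\ g^{-1}S,\ f^{-1}g^{-1}S,\dots$ for as long as it is defined. Lengths decrease, so the number of steps is at most the length of $S$. Put $\beta(S)=f(S)$ if the sequence ends at a skeleton of $\Sigma$, and $\beta(S)=g^{-1}(S)$ otherwise. This is the Schröder–Bernstein bijection, and both it and its inverse are computable in polynomial time.

Define $\varphi$ by (1) with identity permutations. The decomposition in Lemma 3.2 takes polynomial time, and hence so do $\varphi$ and $\varphi^{-1}$. Length is additive over the skeletons of a term. If $\delta_i$ is the depth of hole $i$ in $S$, then
$$\mathrm{size}\,S\langle t_1,\dots,t_k\rangle=\max\{\mathrm{size}\,S,\ \delta_1+\mathrm{size}\,t_1,\ \dots,\ \delta_k+\mathrm{size}\,t_k\}.$$
Both bounds now follow by induction on length. ∎

## 5 Size

We now show that a finite branching signature is determined by the exact sizes of its terms, even without reference to substitution.

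**Definition 5.1.** Let $\Sigma$ be finite, and let $M$ bound the numbers in its arities. Its *polynomial* is
$$P=\sum_{op\ \text{of arity}\ [m_1,\dots,m_k]}X_{m_1}\cdots X_{m_k}\ \in\ \mathbb N[X_0,\dots,X_M].$$
Among the terms over a set with $n$ elements, let $a_h(n)$ be the number of size at most $h$, and let $f_\ell(n)$ be the number of length $\ell$. Put $F(n,z)=\sum_\ell f_\ell(n)z^\ell$.

Two finite signatures are isomorphic exactly when their polynomials are equal. In a term over $n$ variables, an argument of the root in which $m$ names are bound is a term over $n+m$ variables. Hence $a_h$ and $f_\ell$ are polynomials, determined by
$$a_0(x)=x,\qquad a_{h+1}(x)=x+P\big(a_h(x),\dots,a_h(x+M)\big),\tag{2}$$
$$F(x,z)=x+z\,P\big(F(x,z),\dots,F(x+M,z)\big).\tag{3}$$

If a non-isomorphic signature had the same counts, subtracting its equations from these would give a non-trivial polynomial relation between shifts of the counts. The next two lemmas exclude such relations. The idea of the first is to find a point at which any two monomials in the shifts have very different magnitudes.

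**Lemma 5.2.** *Let $\Sigma$ be finite and branching, and let $M\ge1$ bound the numbers in its arities. Let $D\in\mathbb R[X_0,\dots,X_M]$ be non-zero. Then for all sufficiently large integers $H$,*
$$D\big(a_H(R),\dots,a_H(R+M)\big)\ne0,\qquad\text{where }R=H^{2M+3}.$$

*Proof.* Throughout, $O$ and $o$ refer to $H\to\infty$. They depend only on $P$, $D$ and $M$, and are uniform in $h$ and $x$.

*Normalization.* Let $d\ge2$ be the degree of $P$, and let $\kappa>0$ be such that $\kappa^{d-1}$ is the number of operators with $d$ arguments. Put $b_h=\kappa a_h$. For $\alpha\in\mathbb N^{M+1}$, write $b_h^\alpha(x)=\prod_jb_h(x+j)^{\alpha_j}$. Then $b_0=\kappa x$, and (2) becomes
$$b_{h+1}=\sum_{\alpha\in I}p_\alpha b_h^\alpha+Q\big(b_h(x),\dots,b_h(x+M)\big)+\kappa x.\tag{4}$$
Here $I$ is the set of exponent vectors of degree $d$ in $P$, the $p_\alpha$ are positive with sum $1$, and $Q$ is a fixed polynomial of degree less than $d$.

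Let $s=R/H^2$. For $0\le h\le H+1$, let $B_h\subset\mathbb C$ be the open disc with centre $R$ and radius $(H+2-h)s$. On all these discs $x=R(1+o(1))$. For large $H$ we prove the following by induction on $h\le H$.

> $(\ast_h)$ On $B_h$ we have $b_h=\exp(d^hg_h)$, where $g_h(x)=\log(\kappa x)+e_h(x)$, the function $e_h$ is holomorphic, and $|e_h|\le hH/R$.

For $h=0$, take $e_0=0$.

*A consequence of $(\ast_h)$.* For $v\in\mathbb Z^{M+1}$, put $L_vg(x)=\sum_jv_j\,g(x+j)$. Thus $b_h^\alpha=\exp(d^hL_\alpha g_h)$ on $B_{h+1}$.

Let $v$ be the difference of two distinct exponent vectors occurring in $P$ or $D$. There are finitely many such $v$. Factorize
$$\sum_jv_jt^j=(t-1)^q\sum_ju_jt^j,\qquad \gamma=\sum_ju_j\ne0,$$
so that $0\le q\le M$ and $\gamma$ is an integer. Define a non-zero real number
$$\theta_v=\begin{cases}\gamma\log R&\text{if }q=0,\\ \gamma\,(-1)^{q-1}(q-1)!\,R^{-q}&\text{if }q\ge1.\end{cases}$$
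We claim that $(\ast_h)$ implies
$$L_vg_h(x)=\theta_v\,(1+o(1))\qquad(x\in B_{h+1}).\tag{5}$$

For $q=0$ this holds because $g_h=\log R+O(1)$ on $B_h$. For $q\ge1$, writing the $q$th finite difference as an integral gives
$$L_vg_h(x)=\sum_{j\le M-q}u_j\int_{[0,1]^q}g_h^{(q)}(x+j+t_1+\dots+t_q)\,dt_1\cdots dt_q.$$
The derivative is evaluated at points $y$ of the segment from $x$ to $x+M$. Once $s\ge2M$, the disc of radius $s/2$ about such a point lies in $B_h$. Cauchy's estimate and the choice of $R$ then give
$$|e_h^{(q)}(y)|\le q!\,(2/s)^q\,H^2/R=O(R^{-q}/H).$$
The $q$th derivative of $\log(\kappa y)$ is $(-1)^{q-1}(q-1)!\,R^{-q}(1+o(1))$. This proves (5).

*The induction step.* Assume $(\ast_h)$ with $h<H$. Choose $\alpha^*\in I$ to maximize the real part of $L_\alpha g_h(R)$. By (5), $\theta_{\alpha-\alpha^*}<0$ for every other $\alpha\in I$. For these $\alpha$ put $\lambda_\alpha=-d^h\theta_{\alpha-\alpha^*}$, and put $\lambda_{\alpha^*}=0$. The entries of $\alpha-\alpha^*$ sum to zero, so this vector has $q\ge1$. Hence
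$$0\le\lambda_\alpha=O(d^h/R).$$

Divide (4) by $b_h^{\alpha^*}$ on $B_{h+1}$, and recall that $g_h=\log R+O(1)$. Each monomial of $Q$ contributes at most a constant times $(O(1)/R)^{d^h}$, which is $O(1/R)$. The term $\kappa x$ contributes $O(R^{1-d})$, which is also $O(1/R)$. So by (5) the holomorphic function $W=b_{h+1}/b_h^{\alpha^*}$ satisfies
$$W(x)=\sum_{\alpha\in I}p_\alpha\exp\big(-\lambda_\alpha(1+\varepsilon_\alpha(x))\big)+O(1/R),\qquad\varepsilon_\alpha(x)=o(1).$$

For real $\lambda\ge0$ and complex $\varepsilon$ with $|\varepsilon|\le\frac12$, we have
$$|e^{-\lambda(1+\varepsilon)}-e^{-\lambda}|\le\lambda|\varepsilon|e^{-\lambda/2}\le|\varepsilon|\qquad\text{and}\qquad|e^{-\lambda(1+\varepsilon)}-1|\le2\lambda.$$
Let $p=\min_\alpha p_\alpha$. By the first inequality, $W$ is within $o(1)$ of a real number in $[p,1]$. So $\operatorname{Re}W\ge p/2$ for large $H$. By the second inequality, $|W-1|=O(d^h/R)$. The principal logarithm is holomorphic and $(2/p)$-Lipschitz on the half-plane $\operatorname{Re}\ge p/2$, and therefore $\log W=O(d^h/R)$. Put
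$$g_{h+1}=d^{-1}L_{\alpha^*}g_h+d^{-h-1}\log W.$$
Then $b_{h+1}=\exp(d^{h+1}g_{h+1})$. The operator $d^{-1}L_{\alpha^*}$ is an average of shifts by at most $M$, and each such shift changes $\log(\kappa x)$ by $O(1/R)$. So for large $H$,
$$|e_{h+1}|\le hH/R+O(1/R)\le(h+1)H/R.$$
This proves $(\ast_{h+1})$.

*Conclusion.* Apply (5) with $h=H$ and $x=R$. For distinct exponent vectors $\alpha,\alpha'$ of $D$,
$$\left|\log\frac{b_H^\alpha(R)}{b_H^{\alpha'}(R)}\right|=d^H|\theta_{\alpha-\alpha'}|\,(1+o(1))\ge d^HR^{-M}(1+o(1))\longrightarrow\infty.$$
The value of $D$ in the statement is a linear combination of the positive numbers $b_H^\alpha(R)$, with fixed non-zero coefficients. The largest of these numbers exceeds all the others by a factor tending to infinity. So the value is non-zero for large $H$. ∎

For length we linearize (3) and apply an Eisenstein criterion in a skew polynomial ring. Such criteria are classical (compare Kovacic 1972), and we include the short argument needed here. Write $F_j=F(x+j,z)$, and consider the fields
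$$K_0=\mathbb Q(x,z)\ \subseteq\ K=K_0(F_0,F_1,\dots)\ \subseteq\ E=\mathbb Q(x)((z)).$$

**Lemma 5.3.** *Let $\Sigma$ be finite, binding and branching, and let $M\ge1$ be the largest number in its arities. Then $F_0,\dots,F_{M-1}$ is a transcendence basis of $K$ over $K_0$.*

*Proof.* First we show that $F_0$ is transcendental over $K_0$. Otherwise it satisfies a non-zero polynomial with coefficients in $\mathbb Q[x,z]$. That polynomial remains non-zero at $x=n$ for some integer $n\ge1$. Then $F(n,z)$ is an algebraic power series, so it has positive radius of convergence.

However, nest $N$ binding operators around a fixed tree of $N-1$ branching operators. Let each of $N$ chosen leaves of this tree be any of $N$ names bound above it, and fill all remaining places with one free variable. This shows that $f_{2N-1}(n)\ge N^N$ for all $N\ge1$, a contradiction.

Let $q$ be largest such that $F_0,\dots,F_{q-1}$ are algebraically independent over $K_0$. We have just shown that $q\ge1$, and (3) gives $q\le M$. The substitution $x\mapsto x+1$ defines an automorphism $\tau$ of $E$ that preserves order in $z$, maps $K_0$ onto itself and sends $F_j$ to $F_{j+1}$. Applying $\tau$ repeatedly to an equation for $F_q$ shows that every $F_j$ is algebraic over $K_0(F_0,\dots,F_{q-1})$. It remains to prove that $q=M$.

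Let $\Omega$ be the space of Kähler differentials of $K$ over $K_0$, and put $V=E\otimes_K\Omega$. Since the characteristic is zero, $dF_0,\dots,dF_{q-1}$ is an $E$-basis of $V$. Let $E[U]$ be the skew polynomial ring in which $Ue=\tau(e)U$. It acts on $V$ by
$$U(e\otimes dg)=\tau(e)\otimes d(\tau g),$$
so that $U^j\,dF_0=dF_j$. Thus $dF_0$ is annihilated by some $A\in E[U]$ of degree $q$, and by no non-zero element of smaller degree.

Differentiating (3) shows that $dF_0$ is also annihilated by
$$L=1-z\sum_{j=0}^M\frac{\partial P}{\partial X_j}(F_0,\dots,F_M)\,U^j.$$
Division with remainder therefore gives $L=BA$ for some $B\in E[U]$.

The coefficients of $L$ lie in $\mathbb Q(x)[[z]]$, and $L\equiv1$ modulo $z$. The coefficient of $U^M$ is not divisible by $z^2$. Indeed, its term of order $1$ is $-z\,\frac{\partial P}{\partial X_M}(x,\dots,x+M)$, and $\partial P/\partial X_M$ is a non-zero polynomial with non-negative coefficients.

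The element $z$ is central in $E[U]$. Multiply $A$ and $B$ by powers of $z$ so that both have coefficients in $\mathbb Q(x)[[z]]$ and are non-zero modulo $z$. The skew polynomial ring $\mathbb Q(x)[U]$ has no zero divisors, so the new product is non-zero modulo $z$. Being a power of $z$ times $L$, it must still equal $L$.

The reductions of $B$ and $A$ modulo $z$ now have product $1$, so both reductions have degree $0$. If $q<M$, then $A$ and $B$ both have positive degree, so both their leading coefficients are divisible by $z$. This makes the leading coefficient of $L$ divisible by $z^2$, which it is not. Hence $q=M$. ∎

For a finite non-branching signature, let $c$ be the number of constants, $u$ the number of one-argument operators, and $\mu$ the total number of names that these operators bind.

**Theorem 5.4.** *For finite signatures $\Sigma$ and $\Sigma'$ the following are equivalent.*

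1. *There is an adequate translation between them that preserves size.*
2. *There is an adequate translation between them that preserves length.*
3. *Over each finite set of atoms, they have equally many terms of each size.*
4. *Over each finite set of atoms, they have equally many terms of each length.*
5. *They are isomorphic, or else both are non-branching and have the same triple $(c,u,\mu)$.*

*Proof.* Adequate translations preserve support, so statement 1 implies statement 3, and statement 2 implies statement 4.

Assume statement 3 or 4; we prove statement 5. The terms of size $1$ are the terms of length $1$, and there are $P(n,\dots,n+M)$ of them over $n$ atoms. This polynomial in $n$ has degree at least $2$ exactly when the signature is branching. So either both signatures are branching or neither is.

*Both are branching, and statement 3 holds.* Choose $M\ge1$ to bound the numbers in both sets of arities. By (2), the polynomial $P-P'$ vanishes at $(a_h(n),\dots,a_h(n+M))$ for all $h$ and $n$. Lemma 5.2 gives $P=P'$.

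*Both are branching, and statement 4 holds.* The signatures have the same series $F$. By (3) and Lemma 5.3, a finite branching signature is binding exactly when this series is transcendental over $K_0$. So both are binding or neither is. If neither is, then $P$ and $P'$ involve only $X_0$, and $P(x)=f_1(x)=P'(x)$.

If both are binding, then by Lemma 5.3 they have the same largest number $M$, namely the transcendence degree of $K$ over $K_0$. The relations over $K_0$ among $F_0,\dots,F_M$ form a prime ideal of height one in $K_0[X_0,\dots,X_M]$, which is therefore principal. It contains
$$G=x-X_0+zP\qquad\text{and}\qquad G'=x-X_0+zP'.$$
Both are monic of degree $1$ in $x$, and so irreducible in $\mathbb Q[x,z,X_0,\dots,X_M]$. Both involve $X_M$, so by Gauss's lemma they are irreducible over $K_0$, and each generates the ideal. By Gauss's lemma again they differ by a rational factor, and the coefficient of $x$ shows that this factor is $1$. Hence $P=P'$.

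*Neither is branching.* Now size equals length. A term of length $\ell\ge1$ is a chain ending in a free leaf, a bound leaf or a constant. The number of such terms over $n$ atoms is
$$u^\ell n+u^{\ell-1}(\ell\mu+c),\qquad\text{where }0^0=1.$$
The cases $\ell=1,2$ determine $(c,u,\mu)$, bearing in mind that $\mu=0$ when $u=0$.

Finally, we show that statement 5 implies statements 1 and 2. This is clear for isomorphic signatures. A non-branching signature has $u$ skeletons of rank $1$, all of length $1$. In rank $0$ it has $c+\mu$ skeletons of length $1$, and $\mu u^{\ell-1}$ of each length $\ell\ge2$. If the triples agree, we can therefore choose $\beta$ in (1) to preserve length. The resulting translation preserves length, and hence size. ∎

## 6 Macros

Translations used in practice are often given by one clause for each operator. The following notion is the *syntactic translation* of Fiore and Mahmoud (2010).

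**Definition 6.1.** A *macro translation* from $\Sigma$ to $\Sigma'$ assigns a template $E_{op}$ to each operator $op$ of $\Sigma$, say of arity $[m_1,\dots,m_k]$. The template has no free names. It is built from names, operators of $\Sigma'$, and metavariable applications $Z_i[s_1,\dots,s_{m_i}]$, where $1\le i\le k$ and the $s_j$ are built in the same way.

The translation $\varphi$ fixes names. It sends $op(\bar x_1.t_1,\dots,\bar x_k.t_k)$ to $E_{op}$ with each $Z_i[\bar s]$ replaced, from the inside out and avoiding capture, by $(\bar x_i:=\bar s)*\varphi(t_i)$.

It is a *relabelling* if there is a bijection $op\mapsto op'$ between the operators such that each $E_{op}$ is $op'$ applied to $Z_1,\dots,Z_k$ in some order, with each $Z_i$ applied to a permutation of the names bound in its argument place.

Macro translations commute with substitution, by induction on terms. So the bijective ones are adequate. In the next theorem the inverse is not assumed to be a macro translation.

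**Theorem 6.2.** *If $\Sigma$ is finite and branching, then every bijective macro translation $\varphi$ from $\Sigma$ to any signature $\Sigma'$ is a relabelling.*

*Proof.* By Corollary 4.2, $\varphi$ preserves the number of occurrences of each atom. In particular, $\Sigma'$ is branching.

*The form of the templates.* Translate $op(a_1,\dots,a_k)$, where the $a_i$ are distinct atoms and the bound names are unused. Counting atoms shows that each $Z_i$ has exactly one occurrence in $E_{op}$ that is not inside a metavariable application.

Suppose that the $j$th argument of this occurrence contains a metavariable, and let $Z_l$ be an outermost one there. Replace the body $a_i$ by a term built from one occurrence of $a_i$ and at least one occurrence of the bound name $x_{ij}$. This is possible because $\Sigma$ is branching. Then $a_l$ occurs once in the source term and at least twice in its translation, a contradiction.

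So $E_{op}$ consists of a context $C_{op}$ whose $k$ holes are filled by the expressions $Z_i[s_{i1},\dots,s_{im_i}]$. The $s_{ij}$ contain no metavariables, and all their free names are bound in $C_{op}$. Since $op$ applied to holes is a skeleton, Theorem 4.1 shows that $C_{op}$ is a skeleton, up to the numbering of its holes.

*Each target operator has a template consisting of one operator.* Choose $N$ greater than the size of every $C_{op}$. Fix an operator $op'$ of $\Sigma'$ and an atom $a$. Using a branching operator with unused binders, build a term
$$t'=op'(\bar y_1.u_1,\dots,\bar y_q.u_q)$$
such that every name in $\bar y_i$ occurs in $u_i$, and every bound leaf has depth greater than $N$ and has $a$ as a sibling.

Write $\varphi^{-1}(t')=op(\bar x_1.t_1,\dots,\bar x_k.t_k)$. A bound leaf of $C_{op}$ would be a bound leaf of $t'$ of depth less than $N$, so $C_{op}$ has none. Being a skeleton, $C_{op}$ must therefore be $op'$ applied to holes. Thus $k=q$ and, after reordering arguments,
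$$u_i=(\bar x_i:=\bar s_i)*\varphi(t_i).$$
An occurrence in $u_i$ of a name $y$ from $\bar y_i$ lies in a copy of some $s_{ij}$. That copy does not contain $a$, so it does not contain the parent of the occurrence. Hence $s_{ij}=y$.

*The inverse.* For each $op'$ choose such an $op$, and for each name $y$ bound by $op'$ choose such an $x_{ij}$. Let $\psi$ be the translation that replaces each $op'$ by its chosen operator, undoing the reordering, and each bound name by its chosen name. The other names bound by $op$ are left unused. Induction on terms gives $\varphi\circ\psi=\mathrm{id}$.

Since $\varphi$ is bijective, $\psi$ is surjective. So every operator of $\Sigma$, and every name that it binds, has been chosen. Nothing was chosen twice, because $op'$ is the root of $E_{op}$ and $y=s_{ij}$. Therefore $\varphi$ is a relabelling. ∎

## 7 Examples

We end with some instances of the theorems and some limits to them.

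**Example 7.1 ($\lambda$-calculus and $\pi$-calculus).** The signatures given for these calculi by Pitts (2026) have polynomials
$$X_1+X_0^2\qquad\text{and}\qquad X_0X_1+X_0^3+X_0^2+X_1+X_0+1.$$
Both are branching and contain the arity $[1]$. By Theorem 4.3 there is an adequate translation from $\lambda$-terms onto all terms over the second signature, computable in polynomial time in both directions. (These terms include some that are not well-formed processes.) By Theorems 5.4 and 6.2, no adequate translation between the two preserves size, preserves length, or is a macro translation.

If restriction is deleted from the second signature, then $r=1$ and $s_0=1$. There is then no adequate translation from the $\lambda$-terms at all.

**Example 7.2 (No binders).** Let $\Sigma$ have one non-binding operator with $k$ arguments for each skeleton of rank $k$ of the $\lambda$-calculus. By Lemma 3.2, sending each operator to its skeleton is a bijective macro translation onto the $\lambda$-terms. So adequacy cannot detect whether a signature is binding, and Theorem 6.2 fails for infinite $\Sigma$.

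**Example 7.3 (Infinitely many binders).** For $m\ge1$, let $\Sigma_m$ have one operator of arity $[0,0]$ and countably infinitely many of arity $[m]$. Thus $\Sigma_1$ describes $\lambda$-terms with type annotations on their abstractions.

The *outline* of a skeleton is its underlying tree, with the holes marked. The same outlines occur for every $m$, since a bound leaf can always be redirected to the first name bound by the same node. Each outline belongs to $\aleph_0$ skeletons, apart from that of a single application, which belongs to one. So $\beta$ in (1) can be chosen to preserve outlines. This gives an adequate translation from $\Sigma_1$ to $\Sigma_2$ that preserves size and length. Hence Theorem 5.4 also needs finiteness.

**Example 7.4 (Wrong indices).** Size determines a finite branching signature, but not the translation. For $j\ge0$, the $\lambda$-terms
$$\lambda x.\lambda y.\,x\,y\,\underbrace{x\cdots x}_{j}\qquad\text{and}\qquad\lambda x.\lambda y.\,y\,x\,\underbrace{x\cdots x}_{j}$$
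are skeletons of rank $0$ that differ only in their indices. Let $\beta$ exchange the two for all $j$ in some chosen set, and fix all other skeletons. This gives $2^{\aleph_0}$ adequate translations from the $\lambda$-terms to themselves. Each respects all six operations listed in the Introduction.

**Example 7.5 (Small terms are not enough).** The signatures with polynomials $X_0^2+X_1^2$ and $2X_0X_1+1$ both have $2n^2+2n+1$ terms of size $1$ over $n$ atoms.

More generally, fix $h$ and consider the $2^M$ signatures with polynomials $X_0^2+\sum_{j\in J}X_j$, for $J\subseteq\{1,\dots,M\}$. By (2), their polynomials $a_0,\dots,a_h$ have degree at most $2^h$, and natural number coefficients bounded by a polynomial in $M$. So there are only polynomially many possibilities for $(a_0,\dots,a_h)$. For large $M$, two of these non-isomorphic signatures therefore have the same counts at all sizes up to $h$.

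**Remark 7.6 (Closed terms).** Theorem 5.4 uses terms with free names, and it must: if every operator has a non-binding argument, there are no closed terms. Much of the work on enumeration concerns closed terms only. Is a finite branching signature that has at least one closed term determined by the numbers of its closed terms of each size, or of each length? Both of our proofs vary the number of free names, and we do not know the answer.

## References

Accattoli B, Magliocca F, Peyrot L, Sacerdoti Coen C (2025) The cost of skeletal call-by-need, smoothly. In: FSCD 2025. arXiv:2505.09242

Altenkirch T, Reus B (1999) Monadic presentations of lambda terms using generalized inductive types. In: CSL 1999

Balabonski T (2012) A unified approach to fully lazy sharing. In: POPL 2012

Berman L, Hartmanis J (1977) On isomorphisms and density of NP and other complete sets. SIAM Journal on Computing 6(2)

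Bodini O, Gardy D, Gittenberger B, Jacquot A (2013) Enumeration of generalized BCI lambda-terms. arXiv:1305.0640

Crole RL (2011) The representational adequacy of Hybrid. Mathematical Structures in Computer Science 21(3)

Fiore M, Mahmoud O (2010) Second-order algebraic theories. In: MFCS 2010. arXiv:1308.5409

Fiore M, Plotkin G, Turi D (1999) Abstract syntax and variable binding. In: LICS 1999

Grygiel K, Lescanne P (2013) Counting and generating lambda terms. Journal of Functional Programming 23(5). arXiv:1210.2610

Harper R, Honsell F, Plotkin G (1993) A framework for defining logics. Journal of the ACM 40(1)

Hirschowitz A, Maggesi M (2010) Modules over monads and initial semantics. Information and Computation 208(5)

Hughes RJM (1983) The design and implementation of programming languages. DPhil thesis, University of Oxford

Kesner D, Peyrot L, Ventura D (2021) The spirit of node replication. In: FoSSaCS 2021

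Kovacic J (1972) An Eisenstein criterion for noncommutative polynomials. Proceedings of the American Mathematical Society 34

Pitts AM (2026) Well-scoped locally nameless representation of syntax. arXiv:2605.08990

Plotkin GD (1970) A note on inductive generalization. Machine Intelligence 5

Sato M, Pollack R, Schwichtenberg H, Sakurai T (2013) Viewing $\lambda$-terms through maps. Indagationes Mathematicae 24(4)

Wadsworth CP (1971) Semantics and pragmatics of the lambda-calculus. DPhil thesis, University of Oxford
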